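\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\btitle}[1]{\textup{\textbf{(#1).}}}

\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\lap}{\mathsf{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\ua}{\mathbf{u}}
\newcommand{\pt}{\widetilde{\boldsymbol{p}}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ef}{\mathfrak{e}}
\newcommand{\dd}{\,\mathrm{d}}

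\title{A Short Proof of the Residual Bounds for Distributed Attack Detection in Strongly Damped Multi-Robot Systems with Intermittent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bahrami and Jafarnejadsani bounded the residuals of local attack detectors for double-integrator agents, assuming that the network is connected in an integral sense and that the damping gain is sufficiently large. We give a short, self-contained proof of their theorem, with their constants and an explicit lower bound on the gain. The proof differentiates one explicit quadratic form, which serves both the agents and the observers. It uses no convergence theorem for persistently excited systems, no converse Lyapunov theorem, and no bound on the number of malicious agents. Finite-gain $\Lc_p$ stability and attack-free exponential decay of the estimation error follow in each mode. They also hold across all switches and resets when the damping is large relative to the observer gains. Two examples show that neither requirement on the damping can simply be deleted.
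\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{mobile} robot can monitor its neighbors by running an observer on the part of the network that it sees. The unseen agents disturb this observer even when nobody is attacking, so an alarm threshold has to account for their effect. With intermittent links the network may be disconnected at every instant, and the decay of the disturbance must be deduced from connectivity on average. The main theorem of Bahrami and Jafarnejadsani \cite[Thm.~IV.6]{BJ} gives such a threshold, together with a residual bound under attack and the stability of the observers. Our purpose is to prove that theorem in a simpler way.

\textbf{Related work}.
Observer-based detection in consensus networks was developed in \cite{PBB,Mao}, among others. The only proof of \cite[Thm.~IV.6]{BJ} known to us is the original one \cite[Apps.~D, F, H]{BJ}, whose stability analysis follows \cite{Cichella}. It imports a decay rate for an auxiliary persistently excited (PE) first-order system from \cite{EF}, and turns that rate into a Lyapunov function by a converse theorem \cite{LP,Khalil}. It then changes coordinates, builds a composite Lyapunov function, and analyzes the observers separately.

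Both ingredients of our quadratic form are known. The function $\gamma\norm{q}^2+2q^\top\dot q+\norm{\dot q}^2$ is a classical one for damped oscillators; see \cite{HH,HGCH} for functions of this kind in switching networks. Adding a double time integral of the exciting signal is the strictification device of Mazenc \cite{Mazenc}. It was used for averaging in \cite{MMQ} and for consensus in \cite{ML}. The closest work is that of Bonnet and Flayac \cite{BF}, who apply it to the graph Laplacian, under the same PE condition, in first-order and Cucker--Smale models. What we add is that the plain sum of the two ingredients handles both the agents and their observers, and is accurate enough to give the constants of \cite{BJ}.

\textbf{Statement of contributions}.
In Section~\ref{sec:stab}, we estimate the solutions of a strongly damped second-order equation whose stiffness is positive on average. This one lemma replaces the chain of results described above.

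In Section~\ref{sec:obs}, we deduce the theorem for every damping gain above an explicit value. The whole proof consists of Proposition~\ref{prop:input} and Appendices~\ref{app:lemma} and~\ref{app:main}. Its only outside tools are variation of constants and Young's convolution inequality. The stability argument of \cite{BJ} is carried out mode by mode, and we recover its conclusions for all admissible observer gains. We also prove stability across switches, provided that the damping is large relative to those gains.

The later sections are complements, and the proof does not use them. Section~\ref{sec:coop} treats smaller damping gains, with different constants, and the isolation of malicious agents. Section~\ref{sec:ex} shows that two broader readings of \cite[Thm.~IV.6]{BJ} are false.

\section{Problem Formulation}

\subsection{Preliminaries}

\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, $\ones$ for the all-ones vector, and $\ef_i$ for the coordinate vector of agent $i$. Inequalities between symmetric matrices refer to their quadratic forms. Differential equations and inequalities hold almost everywhere.

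\textbf{Communication topology.}
The agents $\Vc=\{1,\dots,N\}$, $N\ge3$, communicate over a simple undirected graph with Laplacian $\lap_{\sigma(t)}$. The switching signal $\sigma$ is piecewise constant, right-continuous, and takes finitely many values. Fix $Q\in\mathbb{R}^{(N-1)\times N}$ with $QQ^\top=I$ and $Q^\top Q=I-\ones\ones^\top/N$. Every graph Laplacian $\lap$ on $\Vc$ satisfies
\begin{equation}\label{eq:lap}
\lap=\lap Q^\top Q,\qquad 0\le\lap\le NI,
\end{equation}
because $\lap\ones=0$ and $0\le y^\top\lap y\le\sum_{i<j}(y_i-y_j)^2\le N\norm{y}^2$.

\subsection{System dynamics}

Let $\pt$ collect the positions, measured from the formation references, and let $\vb$ collect the velocities. With control gains $\alpha,\gamma>0$, the closed loop of \cite{BJ} is
\begin{equation}\label{eq:sys}
\dot{\pt}=\vb,\qquad \dot{\vb}=-\alpha\lap_\sigma\pt-\gamma\vb+\ua,\qquad t\ge t_0 .
\end{equation}
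We put $\x=\col(\pt,\vb)$ and $\x_0=\x(t_0)$, and call $\zeta=Q\pt$ the disagreement.

\subsection{Adversary model}

The deception input $\ua$ vanishes outside the set $\Ac\subset\Vc$ of malicious agents. It belongs to $\Lc_{pe}$ for some $1\le p\le\infty$, that is, to $\Lc_p$ on each bounded interval. We write $U(t)=\sup_{t_0\le\tau\le t}\norm{\ua(\tau)}$. Denial-of-service attacks delete links and are therefore part of $\sigma$.

\subsection{Problem statement}

Each agent runs the observer of Section~\ref{sec:detector}. The task is to bound its residual in terms of $\x_0$ and $\ua$, and to establish the stability of its estimation error.

\section{Stability Analysis}\label{sec:stab}

We keep the two standing assumptions of \cite{BJ}.

\begin{assumption}\label{as:switch}
Each bounded interval contains finitely many of the switching instants $t_1<t_2<\cdots$. If there is no switch after $t_k$, we set $t_{k+1}=\infty$.
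\end{assumption}

\begin{assumption}\label{as:pe}
The network is $(\mu,T)$-PE connected for some $T>0$ and $\mu\in(0,N]$, meaning that
\[
\frac1T\int_t^{t+T}Q\lap_{\sigma(\tau)}Q^\top\dd\tau\ge\mu I\qquad\text{for all }t\ge t_0 .
\]
\end{assumption}

Both the disagreement and the estimation errors will obey equations of the form
\begin{equation}\label{eq:osc}
\ddot q+\big(\gamma I+R(t)\big)\dot q+K(t)q=f(t).
\end{equation}
For $0<b\le c$, define $\Gamma(b,c)=4+2(2+T)^2c^2/b$.

\begin{lemma}\btitle{Stability under positive average stiffness}\label{lem:osc}
Let $K$ and $R$ be piecewise constant symmetric matrices on $[s,\infty)$ such that
\[
0\le K(t)\le cI,\qquad 0\le R(t)\le cI,\qquad \bar K(t):=\frac1T\int_t^{t+T}K(\tau)\dd\tau\ge bI .
\]
Let $\gamma\ge\Gamma(b,c)$ and let $f$ be locally integrable. For every solution of \eqref{eq:osc}, the vector $z=\col(q,\dot q/\sqrt\gamma)$ satisfies
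\[
\norm{z(t)}\le2e^{-\frac{b}{2\gamma}(t-s)}\norm{z(s)}+\frac2{\sqrt\gamma}\int_s^te^{-\frac{b}{2\gamma}(t-\tau)}\norm{f(\tau)}\dd\tau,\qquad t\ge s .
\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:lemma}.
\end{proof}

\section{Observer Design and Attack Detection}\label{sec:obs}

\subsection{Local dynamics}

Fix an agent $i$. In mode $\sigma$, let $\Ic$ be the set of agents at distance at most two from $i$. A subscript $\Ic$ denotes restriction to these agents. Agent $i$ knows the edges that have an endpoint at distance at most one from it. Let $\lap''_\sigma$ be the Laplacian on $\Ic$ of those edges, and let $\lap^{\rm c}_\sigma$ be the Laplacian on $\Vc$ of all other active edges. Restricting \eqref{eq:sys} to $\Ic$ gives
\begin{equation}\label{eq:local}
\dot\x_\Ic=\mathbf{A}_\sigma\x_\Ic+\col(0,f_i),\qquad
\mathbf{A}_\sigma=\begin{bmatrix}0&I\\-\alpha\lap''_\sigma&-\gamma I\end{bmatrix},\qquad
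f_i=(\ua-\alpha\lap^{\rm c}_\sigma\pt)_\Ic .
\end{equation}
The unknown input $\col(0,f_i)$ is the sum of the local attack and the coupling term called $\rho$ in \cite{BJ}.

\begin{proposition}\btitle{Size of the unknown input}\label{prop:input}
The function $g=\alpha N\norm{\zeta}+\norm{\ua}$ satisfies
\begin{equation}\label{eq:g}
\norm{f_i}\le g,\qquad \norm{\dot\vb+\gamma\vb}\le g .
\end{equation}
If Assumptions~\ref{as:switch} and~\ref{as:pe} hold and $\gamma\ge\Gamma(\alpha\mu,\alpha N)$, then, with $\lambda=\alpha\mu/(2\gamma)$,
\begin{equation}\label{eq:zeta}
\norm{\zeta(t)}\le2e^{-\lambda(t-t_0)}\norm{\x_0}+\frac2{\sqrt\gamma}\int_{t_0}^te^{-\lambda(t-\tau)}\norm{\ua(\tau)}\dd\tau .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:lap}, both $\lap_\sigma\pt$ and $\lap^{\rm c}_\sigma\pt$ have norm at most $N\norm\zeta$, which gives \eqref{eq:g}. Also by \eqref{eq:lap}, $\ddot\zeta+\gamma\dot\zeta+\alpha Q\lap_\sigma Q^\top\zeta=Q\ua$. Apply Lemma~\ref{lem:osc} with $R=0$, $b=\alpha\mu$ and $c=\alpha N$, and note that $\norm{z(t_0)}\le\norm{\x_0}$.
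\end{proof}

\subsection{Reconfigurable attack detector}\label{sec:detector}

Agent $i$ measures $\mathbf{C}_\sigma\x_\Ic=\col(\pt_\Ic,\vb_i)$, where $\mathbf{C}_\sigma=\diag(I,\ef_i^\top)$. The detector of \cite{BJ} is
\[
\dot{\hat\x}_\Ic=\mathbf{A}_\sigma\hat\x_\Ic+\mathbf{H}_\sigma\res^i,\qquad
\res^i=\mathbf{C}_\sigma(\x_\Ic-\hat\x_\Ic),\qquad
\mathbf{H}_\sigma=\begin{bmatrix}0&0\\H_\sigma&h_\sigma\ef_i\end{bmatrix},
\]
with $H_\sigma=H_\sigma^\top>0$ and $h_\sigma>0$. Choose $0<\underline h\le\overline h$ so that $\underline hI\le H_\sigma\le\overline hI$ and $h_\sigma\le\overline h$ in all modes. The detector is reset at $t_0$ and whenever the set $\Ic$ changes. A reset copies the measured coordinates into $\hat\x_\Ic$ and sets the others to zero. At all other switches $\hat\x_\Ic$ is continuous.

The error $\e=\x_\Ic-\hat\x_\Ic$ obeys
\begin{equation}\label{eq:err}
\dot\e=\bar{\mathbf{A}}_\sigma\e+\col(0,f_i),\qquad
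\bar{\mathbf{A}}_\sigma=\begin{bmatrix}0&I\\-(\alpha\lap''_\sigma+H_\sigma)&-(\gamma I+h_\sigma\ef_i\ef_i^\top)\end{bmatrix},
\end{equation}
and $\norm{\e(s)}\le\norm{\vb(s)}$ at each reset time $s$. Every component $\res^{i,j}$ of the residual is a component of $\e$. Each $\bar{\mathbf{A}}_\sigma$ is Hurwitz, since its stiffness and damping blocks are symmetric and positive definite. Let $\kappa_\e,\lambda_\e>0$ be any mode-dependent constants with $\norm{e^{\bar{\mathbf{A}}_\sigma t}}\le\kappa_\e e^{-\lambda_\e t}$ for $t\ge0$.

The remaining constants are those of \cite[Prop.~III.8 and Thm.~IV.6]{BJ}. For an arbitrary $\beta>0$, they are
\begin{equation}\label{eq:const}
\begin{gathered}
\theta=\frac{(\alpha/\gamma)\mu T}{1+(\alpha/\gamma)^2N^2T^2},\qquad
\eta=-\frac{\ln(1-\theta)}{2T},\qquad
0<\lambda_\x<\lambda_\chi=\eta e^{-2\eta T},\\
C=\begin{bmatrix}\gamma^{-1}I&-\gamma^{-1}Q\\0&I\end{bmatrix},\qquad
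\kappa_\x=\norm{C}\,\norm{C^{-1}}\sqrt{\frac{\max\{\lambda_\chi^{-1},\beta\}}{\min\{\gamma/(\alpha N),\beta\}}},\qquad
\kappa_\res=\alpha\kappa_\x\kappa_\e .
\end{gathered}
\end{equation}
They are introduced there for a sufficiently large $\gamma$. We make this requirement explicit by setting
\begin{equation}\label{eq:gstar}
\gamma_\star=\max\Big\{\Gamma(\alpha\mu,\alpha N),\ 2N,\ \frac2\alpha,\ \Big(\frac{8N}{\alpha\mu}\Big)^2\Big\}.
\end{equation}

\begin{theorem}\btitle{Residual bounds and stability of the detectors}\label{thm:main}
Let Assumptions~\ref{as:switch} and~\ref{as:pe} hold and let $\gamma\ge\gamma_\star$. Let $\Ac$ be any set of malicious agents, let $\ua\in\Lc_{pe}$, and let $i$ be any agent.
\begin{itemize}
\item[\textup{(i)}] If $\norm{\e(t_k)}<w$, then for $t\in[t_k,t_{k+1})$ and $T_d\ge t$,
\begin{equation}\label{eq:res}
|\res^{i,j}(t)|\le\epsilon_\sigma(t)+\frac{1+\kappa_\res}{\lambda_\e}\,U(T_d)\big(1-e^{-\lambda_\e(t-t_k)}\big),
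\end{equation}
where
\begin{equation}\label{eq:thr}
\epsilon_\sigma(t)=\kappa_\e we^{-\lambda_\e(t-t_k)}+\frac{\kappa_\res}{\lambda_\e}\norm{\x_0}e^{-\lambda_\x(t_k-t_0)}\big(1-e^{-\lambda_\e(t-t_k)}\big).
\end{equation}
In particular, $|\res^{i,j}(t)|\le\epsilon_\sigma(t)$ when $\Ac=\emptyset$.

\item[\textup{(ii)}] In each mode the error is finite-gain $\Lc_p$ stable, and it decays exponentially when $\Ac=\emptyset$. That is, for $s=t_k$ and $t\in[t_k,t_{k+1})$,
\begin{subequations}\label{eq:stab}
\begin{align}
\norm{\e}_{\Lc_p[s,t]}&\le M\big(\norm{\e(s)}+\norm{\x_0}+\norm{\ua}_{\Lc_p[t_0,t]}\big),\label{eq:lp}\\
\norm{\e(t)}&\le Me^{-\nu(t-s)}\big(\norm{\e(s)}+\norm{\x_0}\big)\qquad\text{if }\Ac=\emptyset .\label{eq:exp}
\end{align}
\end{subequations}

\item[\textup{(iii)}] If also $\gamma\ge\Gamma(\underline h,\alpha N+\overline h)$, then \eqref{eq:stab} holds for $s=t_0$ and all $t\ge t_0$, across all switches and resets. In particular, $\norm{\e(t)}\to0$ when $\Ac=\emptyset$.
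\end{itemize}
The constants $M,\nu>0$ do not depend on $k$, $t$, $\x_0$, $\ua$, or the particular switching signal.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

Once $\alpha$ and the observer gains are fixed, all three parts hold for every sufficiently large $\gamma$. Together they give every assertion of \cite[Thm.~IV.6]{BJ}, without its $F$-total or $F$-local hypothesis on $\Ac$. Parts (i) and (ii) also allow the observer gains to be chosen after $\gamma$. With that order of choices, convergence across infinitely many switches can fail (Example~2). Like the original, the theorem bounds residuals from above and does not assert that a given attack raises an alarm.

\begin{remark}\label{rem:gaps}
The proof also repairs two steps of \cite{BJ}. Appendix~F there discards a matrix norm that can exceed one. Appendix~H uses the attack coefficient in \eqref{eq:res}, which is not the one that its preceding estimates produce. Our argument shows that the stated constants are nevertheless correct for $\gamma\ge\gamma_\star$, because $\kappa_\x\ge\gamma$ absorbs the missing factors.
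\end{remark}

\section{Resilient Cooperation}\label{sec:coop}

The value $\gamma_\star$ is conservative. The proof in \cite[App.~D]{BJ} selects $\gamma$ through the test
\begin{equation}\label{eq:test}
\Big(1-\frac{\lambda_\x}{\lambda_\chi}\Big)\beta\Big(\gamma-\frac{\alpha N}\gamma-\lambda_\x\Big)>\Big(\frac{\alpha N}{2\gamma}\Big)^2\Big(\beta+\frac1{\lambda_\chi}\Big)^2,
\end{equation}
which forces $\gamma^2>\alpha N$. This test does not guarantee the threshold \eqref{eq:thr} with the constants \eqref{eq:const} (Example~1). With other constants, the whole range $\gamma^2>\alpha N$ is available. It includes the choice $\gamma=\alpha N$, $\alpha\ge1$, suggested in \cite{BJ}.

\begin{proposition}\btitle{Smaller damping gains}\label{prop:small}
Let Assumptions~\ref{as:switch} and~\ref{as:pe} hold and let $\gamma^2>\alpha N$. There are $M',\lambda'>0$, depending only on $\alpha,\gamma,N,\mu,T$, such that
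\begin{equation}\label{eq:zeta2}
\norm{\zeta(t)}\le M'\Big(e^{-\lambda'(t-t_0)}\norm{\x_0}+\int_{t_0}^te^{-\lambda'(t-\tau)}\norm{\ua(\tau)}\dd\tau\Big).
\end{equation}
Parts \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} then hold with $\lambda_\x$ replaced by $\lambda'$ and $\kappa_\x$ replaced by $NM'(1+1/\lambda')+1/\alpha$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:small}.
\end{proof}

The condition $\gamma^2>\alpha N$ does not involve $\mu$, so the gains need no retuning when the malicious agents are removed. To state this, fix $\delta>0$ and let $\mathbf{G}$ be the graph of pairs that are linked for a total time of at least $\delta T$ in every window of length $T$. A graph is \emph{$r$-robust} \cite{LeBlanc} if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set.

\begin{proposition}\btitle{Cooperation after isolation}\label{prop:iso}
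Let Assumptions~\ref{as:switch} and~\ref{as:pe} hold and let $|\Vc\setminus\Ac|\ge2$. Suppose either that $\mathbf{G}$ is $(F+1)$-vertex-connected and $|\Ac|\le F$, or that $\mathbf{G}$ is $(F+1)$-robust and each agent outside $\Ac$ has at most $F$ of its $\mathbf{G}$-neighbors in $\Ac$. Then the network induced on $\Vc\setminus\Ac$ is $(\bar\mu,T)$-PE connected for some $\bar\mu>0$ with $\bar\mu\ge\mu-|\Ac|$. If $\gamma^2>\alpha N$, the disagreement and the velocities on this induced network decay exponentially.
\end{proposition}
\begin{proof}
The connectivity statement is \cite[Thm.~III.7]{BJ}. Appendix~\ref{app:iso} includes its standard proof, for which we claim no novelty.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples concern agent $1$, with $\Ac=\emptyset$ and $t_0=0$.

\textbf{Example 1} (the test \eqref{eq:test} cannot replace $\gamma\ge\gamma_\star$).
Let $N=2n+1$ with $n\ge2$, and let $J\subset\Vc\setminus\{1\}$ have $n$ elements. Take the static graph that has all edges except those between $1$ and $J$. Its complement is a star with largest Laplacian eigenvalue $n+1$, so Assumption~\ref{as:pe} holds with $\mu=n$ and $T=1$. For small $\varepsilon>0$, choose
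\[
\gamma=1,\qquad\alpha=h_\sigma=w=\varepsilon,\qquad H_\sigma=I+\varepsilon\ones\ones^\top,\qquad\beta=1/\lambda_\chi,\qquad\lambda_\x=\lambda_\chi/2 .
\]
As $\varepsilon\to0$ we have $\lambda_\chi\sim\varepsilon n/2$. The left side of \eqref{eq:test} diverges while the right side stays bounded, so the test is passed. Moreover $\kappa_\x\le4\sqrt{\varepsilon N/\lambda_\chi}\to4\sqrt{2N/n}<9$. Since $\bar{\mathbf{A}}_\sigma\to\left[\begin{smallmatrix}0&1\\-1&-1\end{smallmatrix}\right]\otimes I$, there are absolute constants $\kappa_\e,\lambda_\e$ that are admissible for each $n$ once $\varepsilon$ is small.

Start from $\vb(0)=0$ and $\pt(0)=d=\ef_j-\ef_{j'}$, with distinct $j,j'\in J$. Then $\e(0)=0$, and for small $\varepsilon$
\[
\epsilon_\sigma(1)/\varepsilon\le\kappa_\e\big(1+9\sqrt2/\lambda_\e\big).
\]
Here $\Ic=\Vc$ and the unknown edges form the clique on $J$, so $f_1/\varepsilon\to-nd$ uniformly on $[0,1]$. Therefore $|\res^{1,j}(1)|/\varepsilon\to n\,y(1)$, where $\ddot y+\dot y+y=1$ and $y(0)=\dot y(0)=0$. As $y(1)>0$, the residual exceeds the threshold when $n$ is large and $\varepsilon$ is small.

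\textbf{Example 2} (the extra condition in part (iii) cannot be deleted).
We use the familiar fact that switching between stable oscillators can destroy asymptotic stability \cite{Liberzon}. Let $N=3$ and take any $\gamma$ with $\gamma^2>3\alpha$, however large. Mode $1$ is the path centered at agent $1$, and mode $2$ is the triangle. Assumption~\ref{as:pe} holds with $\mu=1$. Agent $1$ knows the whole graph in both modes, so $f_1=0$ and no reset occurs after time $0$. The vector $d=(0,1,-1)^\top$ satisfies $\lap_\sigma d=\ell_\sigma d$ with $\ell_1=1$ and $\ell_2=3$. Choose $h_\sigma=1$ and
\[
\omega=\frac{3\pi\gamma}{8\ln2}>\gamma,\qquad H_\sigma=\Big(\sigma^2\omega^2+\frac{\gamma^2}4-\alpha\ell_\sigma\Big)I+\ones\ones^\top>0,\qquad\sigma\in\{1,2\}.
\]
Start from $\pt(0)=0$ and $\vb(0)=d$. Then $\e=\col(yd,\dot yd)$, where $\phi=e^{\gamma t/2}y$ solves $\ddot\phi+\sigma^2\omega^2\phi=0$.

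Run mode $1$ for time $\pi/(2\omega)$ and then mode $2$ for time $\pi/(4\omega)$. The pair $(\phi,\dot\phi)$ moves from $(0,1)$ to $(1/\omega,0)$ and then to $(0,-2)$. Over this cycle $e^{-\gamma t/2}$ falls to $1/2$, so $\e$ returns to $-\e(0)$. Repeating the cycle gives a nonzero periodic error. It is bounded at all switching instants, and every mode is Hurwitz, but it does not tend to zero.

\section{Conclusions}

For a PE connected network and sufficiently large damping, the residual bounds of \cite{BJ} follow from one explicit quadratic form. The same form controls the observers across switches when the damping is also large relative to their gains. We have not determined the smallest $\gamma$ for which the constants \eqref{eq:const} are valid.

\appendices

\section{Proof of Lemma~\ref{lem:osc}}\label{app:lemma}

Put $m=(2+T)c$. Since $m\ge b$, we have $\gamma\ge4+2m^2/b\ge4+2m$. The matrix
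\begin{equation}\label{eq:S}
S(t)=\frac1T\int_t^{t+T}(t+T-\tau)K(\tau)\dd\tau\qquad\text{satisfies}\qquad 0\le2S\le cTI,\quad\dot S=\bar K-K .
\end{equation}
Suppose first that $f=0$, and define
\[
E=\gamma\norm q^2+\norm{\dot q}^2=\gamma\norm z^2,\qquad W=E+2q^\top\dot q-2q^\top Sq .
\]
Then $|W-E|\le(2+cT)\norm q^2+\frac12\norm{\dot q}^2\le\frac12E$. When $W$ is differentiated along \eqref{eq:osc}, the term with $\dot S$ replaces the stiffness $K$ by its average:
\begin{align*}
\dot W&=-2q^\top\bar Kq-2q^\top(K+R+2S)\dot q-2\dot q^\top\big((\gamma-1)I+R\big)\dot q\\
&\le-2b\norm q^2+2m\norm q\,\norm{\dot q}-2(\gamma-1)\norm{\dot q}^2\\
&\le-\tfrac32b\norm q^2-\big(2\gamma-2-2m^2/b\big)\norm{\dot q}^2 .
\end{align*}
Since $2\gamma-2-2m^2/b\ge1\ge3b/(2\gamma)$, we obtain $\dot W\le-\frac{3b}{2\gamma}E\le-\frac b\gamma W$. Hence $E(t)\le3e^{-b(t-\tau)/\gamma}E(\tau)$ for $t\ge\tau\ge s$. The transition matrix of $z$ therefore has norm at most $2e^{-b(t-\tau)/(2\gamma)}$. A general $f$ enters the equation for $z$ as $\col(0,f/\sqrt\gamma)$, and variation of constants gives the lemma. \qed

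\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).} We need only two facts about the constants \eqref{eq:const}:
\[
\kappa_\x\ge\gamma,\qquad
\lambda_\x<\lambda_\chi=\frac{1-\theta}{2T}\ln\frac1{1-\theta}\le\frac\theta{2T}\le\lambda .
\]
The first holds because $\norm C\ge1$, $\norm{C^{-1}}\ge\gamma$, and the square root is at least one. The second uses $\ln y\le y-1$. By \eqref{eq:zeta} and then \eqref{eq:gstar}, for $t_k\le\tau\le T_d$,
\begin{equation}\label{eq:gbound}
g(\tau)\le2\alpha Ne^{-\lambda(\tau-t_0)}\norm{\x_0}+\Big(1+\frac{4N\sqrt\gamma}\mu\Big)U(T_d)
\le\alpha\kappa_\x\Big(e^{-\lambda_\x(t_k-t_0)}\norm{\x_0}+U(T_d)\Big),
\end{equation}
since both $2\alpha N$ and $1+4N\sqrt\gamma/\mu$ are at most $\alpha\gamma$. Variation of constants in \eqref{eq:err}, together with \eqref{eq:g}, gives
\begin{equation}\label{eq:voc}
\norm{\e(t)}\le\kappa_\e\Big(e^{-\lambda_\e(t-t_k)}\norm{\e(t_k)}+\int_{t_k}^te^{-\lambda_\e(t-\tau)}g(\tau)\dd\tau\Big),\qquad t\in[t_k,t_{k+1}).
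\end{equation}
Insert \eqref{eq:gbound} and use $|\res^{i,j}|\le\norm\e$. This yields \eqref{eq:res}, even with $\kappa_\res$ in place of $1+\kappa_\res$.

\emph{Part (ii).} By Young's inequality, causal convolution with $e^{-at}$, $a>0$, has $\Lc_p$ gain at most $1/a$. Applying this to \eqref{eq:zeta} and then to \eqref{eq:voc} gives \eqref{eq:lp}. If $\ua=0$, then $g(\tau)\le2\alpha Ne^{-\lambda(\tau-t_0)}\norm{\x_0}$, and \eqref{eq:voc} gives \eqref{eq:exp} for any $0<\nu<\min\{\lambda,\lambda_\e\}$. There are finitely many modes, so $M$ and $\nu$ can be chosen to serve all of them.

\emph{Part (iii).} Fix $t$, and let $s'\le t$ be the latest reset time. On $[s',t]$ we have $\e=\col(q,\dot q)$, and \eqref{eq:err} is equation \eqref{eq:osc} with
\[
K=\alpha\lap''_\sigma+H_\sigma\ge\underline hI,\qquad R=h_\sigma\ef_i\ef_i^\top,\qquad f=f_i .
\]
Extend $K$ and $R$ as constants beyond $t$, and apply Lemma~\ref{lem:osc} with $b=\underline h$ and $c=\alpha N+\overline h$. Put $a=\underline h/(2\gamma)\le\gamma$. Since $\norm z\le\norm\e\le\sqrt\gamma\norm z$ and $\norm{\e(s')}\le\norm{\vb(s')}$,
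\[
\norm{\e(t)}\le2\sqrt\gamma\Big(e^{-a(t-s')}\norm{\vb(s')}+\int_{s'}^te^{-a(t-\tau)}g(\tau)\dd\tau\Big).
\]
The second bound in \eqref{eq:g} gives $\norm{\vb(s')}\le e^{-a(s'-t_0)}\norm{\x_0}+\int_{t_0}^{s'}e^{-a(s'-\tau)}g(\tau)\dd\tau$. The two integrals join, and we obtain
\[
\norm{\e(t)}\le2\sqrt\gamma\Big(e^{-a(t-t_0)}\norm{\x_0}+\int_{t_0}^te^{-a(t-\tau)}g(\tau)\dd\tau\Big),\qquad t\ge t_0 .
\]
This has the form \eqref{eq:voc}, so the argument of part (ii) applies on $[t_0,\infty)$. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

Take $q=\zeta$, $K=\alpha Q\lap_\sigma Q^\top$, $b=\alpha\mu$, $c=\alpha N<\gamma^2$, and $S$ as in \eqref{eq:S}. Suppose first that $\ua=0$. Using the variable $\gamma q+\dot q$ of \cite{BJ,Cichella}, set $V=\norm{\gamma q+\dot q}^2+\norm{\dot q}^2$. Since $2|q^\top K\dot q|\le\sqrt c\,(q^\top Kq+\norm{\dot q}^2)$,
\[
\dot V=-2\gamma q^\top Kq-4q^\top K\dot q-2\gamma\norm{\dot q}^2\le-2(\gamma-\sqrt c)\big(q^\top Kq+\norm{\dot q}^2\big).
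\]
For $\ell\ge1$, the form $W=\ell V/(2\gamma-2\sqrt c)-q^\top Sq$ therefore satisfies
\[
\dot W\le-b\norm q^2+cT\norm q\,\norm{\dot q}-\ell\norm{\dot q}^2 .
\]
For large $\ell$, the right side is negative definite and $W$ lies between two fixed positive multiples of $\norm q^2+\norm{\dot q}^2$. Thus the transition matrix decays exponentially, uniformly in the initial time. Variation of constants gives \eqref{eq:zeta2}. This implies the outer inequality of \eqref{eq:gbound} with the new constants, and the rest of the proof of parts (i) and (ii) goes through with \eqref{eq:zeta2} in place of \eqref{eq:zeta}. \qed

\section{Proof of Proposition~\ref{prop:iso}}\label{app:iso}

The graph $\mathbf{G}-\Ac$ is connected. In the first case this is the definition of vertex connectivity. In the second, every vertex of a component has at most $F$ neighbors in $\mathbf{G}$ outside that component, so two components would contradict robustness (cf.~\cite{ZFS}). Let $\lambda_2>0$ be the algebraic connectivity of $\mathbf{G}-\Ac$.

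Let $\bar\lap_\sigma$ be the Laplacian of the induced network, and let $y\perp\ones$ be a unit vector on $\Vc\setminus\Ac$. Every window average of $y^\top\bar\lap_\sigma y$ is at least $\delta\lambda_2$. As in \cite{Fiedler}, extending $y$ by zero gives $y^\top\lap_\sigma y\le y^\top\bar\lap_\sigma y+|\Ac|$, so the same average is at least $\mu-|\Ac|$. Take $\bar\mu=\max\{\delta\lambda_2,\mu-|\Ac|\}$.

The proof of \eqref{eq:zeta2} works for any network with at least two agents. Applied to the induced network with $\ua=0$, it gives the decay of the disagreement. The second bound in \eqref{eq:g} then gives the decay of the velocities. \qed

\begin{thebibliography}{99}

\bibitem{BJ}
R.~Bahrami and H.~Jafarnejadsani, ``Distributed detection of adversarial attacks for resilient cooperation of multi-robot systems with intermittent communication,'' arXiv:2410.04547, 2024. A journal version appeared in 2025; our numbering and comments refer to the arXiv text.

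\bibitem{PBB}
F.~Pasqualetti, A.~Bicchi, and F.~Bullo, ``Consensus computation in unreliable networks: A system theoretic approach,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~1, 2012.

\bibitem{Mao}
Y.~Mao, H.~Jafarnejadsani, P.~Zhao, E.~Akyol, and N.~Hovakimyan, ``Novel stealthy attack and defense strategies for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.

\bibitem{Cichella}
V.~Cichella \emph{et al.}, ``Cooperative path following of multiple multirotors over time-varying networks,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol.~12, no.~3, 2015.

\bibitem{EF}
D.~Efimov and A.~Fradkov, ``Design of impulsive adaptive observers for improvement of persistency of excitation,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~29, no.~6, 2015.

\bibitem{LP}
A.~Lor\'ia and E.~Panteley, ``Uniform exponential stability of linear time-varying systems: Revisited,'' \emph{Syst. Control Lett.}, vol.~47, no.~1, 2002.

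\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{HH}
J.~Hu and Y.~Hong, ``Leader-following coordination of multi-agent systems with coupling time delays,'' \emph{Physica A}, vol.~374, 2007, arXiv:0705.0401.

\bibitem{HGCH}
Y.~Hong, L.~Gao, D.~Cheng, and J.~Hu, ``Lyapunov-based approach to multiagent systems with switching jointly connected interconnection,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~5, 2007.

\bibitem{Mazenc}
F.~Mazenc, ``Strict Lyapunov functions for time-varying systems,'' \emph{Automatica}, vol.~39, no.~2, 2003.

\bibitem{MMQ}
F.~Mazenc, M.~Malisoff, and M.~S. de~Queiroz, ``On strict Lyapunov functions for rapidly time-varying nonlinear systems,'' in \emph{Proc. Amer. Control Conf.}, 2006.

\bibitem{ML}
M.~Maghenem and A.~Lor\'ia, ``Lyapunov functions for persistently-excited cascaded time-varying systems: Application to consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7, 2017.

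\bibitem{BF}
B.~Bonnet and \'E.~Flayac, ``Consensus and flocking under communication failures for a class of Cucker--Smale systems,'' \emph{Syst. Control Lett.}, vol.~152, 2021, arXiv:1904.01368.

\bibitem{LeBlanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, 2013.

\bibitem{Liberzon}
D.~Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{ZFS}
H.~Zhang, E.~Fata, and S.~Sundaram, ``A notion of robustness in complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~3, 2015.

\bibitem{Fiedler}
M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, no.~2, 1973.

\end{thebibliography}
\end{document}
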